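# THE ORACLE COMPLEXITY OF FINDING EQUILIBRIUM POINTS FROM INEXACT DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider monotone equilibrium problems, in the sense of Blum and Oettli, on a compact convex subset of the Euclidean unit ball. The bifunction is 1-Lipschitz, and its values and linearizations are known up to an error $\delta$. For small $\epsilon$ and $\epsilon^2\ln(1/\epsilon)\le\delta\le\epsilon/3$, we prove that the worst-case number of oracle calls needed to find an $\epsilon$-solution is $\exp(\Theta(\delta/\epsilon^2))$. The upper bound is deterministic and independent of the dimension. The lower bound holds for randomized algorithms, already in dimension polynomial in $1/\epsilon$. Thus the largest error that polynomially many calls can tolerate has order $\epsilon^2\ln(1/\epsilon)$. In contrast, we show that Lipschitz pseudomonotone variational inequalities, with the operator known up to $\delta$, can be solved to accuracy $O(\delta\ln(1/\delta))$ with a number of calls polynomial in $1/\delta$.

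**Keywords.** Equilibrium problems, inexact oracle, stability, cutting plane algorithms, lower complexity bounds.

**Mathematics Subject Classification.** 90C33, 90C60, 90C31.

## 1. INTRODUCTION

Let $K$ be a nonempty compact convex subset of the Euclidean unit ball of $\mathbb R^n$. The subject of this work is the equilibrium problem of Blum and Oettli [5],

$$(EP)\qquad \text{find } \bar x\in K \text{ such that } f(\bar x,y)\ge0\quad\forall y\in K,\tag{1}$$

where $f:K\times K\to\mathbb R$ has the following properties:

- **P1.** $f(x,x)=0$ for all $x\in K$;
- **P2.** $f(x,\cdot)$ is convex for all $x\in K$;
- **P3.** $f$ is 1-Lipschitz in each argument;
- **P4.** $f$ is monotone, that is, $f(x,y)+f(y,x)\le0$ for all $x,y\in K$.

We call $x\in K$ an *$\epsilon$-solution* if $f(x,y)\ge-\epsilon$ for all $y\in K$. Other radii and Lipschitz constants reduce to this case by scaling.

Raupp and Sosa [15] approach EP by applying cutting planes to the convex set

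$$S=\{x\in K: f(y,x)\le0\ \ \forall y\in K\},$$

whose points solve EP. They stress two merits of this approach. First, it treats convex minimization, fixed points, Nash equilibria and variational inequalities at once. Second, they present it as free of the instability met by methods that perturb the data, for which they refer to Antipin and Vasil'ev [3]. Their oracle, however, is exact. We ask how large an error in $f$ an efficient method can tolerate, and whether the answer for the general format is the same as for its particular cases.

A *$\delta$-oracle* for $f$ receives $(x,y)\in K\times K$ and returns an affine function $\ell$ such that

$$\|\nabla\ell\|\le1,\qquad \ell\le f(x,\cdot)+\delta\ \text{ on }K,\qquad \ell(y)\ge f(x,y)-\delta.\tag{2}$$

For example, one may return exact linearizations of a perturbed bifunction $\tilde f$ that satisfies P1–P3 and $|\tilde f-f|\le\delta$. Throughout, $K$ is known and only oracle calls are counted.

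In convex minimization, such an oracle yields an $O(\delta)$-solution at polynomial cost; see Devolder *et al.* [8]. For monotone problems, accuracy certificates (Nemirovski *et al.* [13]) and methods with inexact models (Stonyakin *et al.* [18]) lead to a point $z$ with $f(y,z)\le O(\delta)$ for all $y$. Such a point is only guaranteed to be an $O(\sqrt\delta)$-solution. On the other hand, every solution of the perturbed problem is a $\delta$-solution of the original one. So the data determine much more accurate solutions than these methods certify.

We determine the cost of the accuracies in between. With absolute constants $c,C>0$, our results are the following.

a) If $\delta\le\epsilon/3$ and $\epsilon\le 1$, a deterministic algorithm finds an $\epsilon$-solution with at most $C\epsilon^{-4}2^{C\delta/\epsilon^2}$ calls, in every dimension (Theorem 4.1).

b) If $C\epsilon^2\le\delta\le\epsilon$ and $n\ge C\epsilon^{-11}$, every randomized algorithm needs $2^{c\delta/\epsilon^2}$ calls on the unit ball. This holds even if it receives exact values and whole subdifferentials of a fixed perturbed bifunction (Theorem 5.5).

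c) If $f(x,y)=T(x)^T(y-x)$, where $T$ is 1-Lipschitz, pseudomonotone and known up to $\delta$, then accuracy $O(\delta\ln(1/\delta))$ is reached with a number of calls polynomial in $1/\delta$. For each fixed $J$, a cutting plane variant reaches accuracy $O(\delta^{1-1/J})$ with $O((n\ln(1/\delta))^J)$ calls (Theorem 6.2).

By a) and b), a number of calls polynomial in $n$ and $1/\epsilon$ suffices exactly when $\delta=O(\epsilon^2\ln(1/\epsilon))$. In particular, no choice of centers or cuts makes a polynomial cutting plane method more stable than this. For instance, when $\delta=\epsilon^{3/2}$ the general problem costs $\exp(\Theta(\epsilon^{-1/2}))$ calls. Convex minimization, monotone Nash problems with a fixed number of players, and the variational inequalities in c) remain polynomial.

The closest lower bounds known to us are those of Singer and Vondrák [17] and of Risteski and Li [16]. They concern convex minimization from erroneous values alone, a difficulty that disappears with the oracle (2). For Lipschitz variational inequalities with $S\ne\emptyset$ and an accurately known operator, Anagnostides *et al.* [2] give a polynomial-time algorithm. Vasin *et al.* [19] study the relative errors tolerated by particular first-order methods.

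Several ingredients of our proofs have antecedents. Averaging over time blocks of many lengths is used for swap regret by Dagan *et al.* [7] and by Peng and Rubinstein [14]. Games in which the larger number wins appear as an obstacle to oracle algorithms in Hazan and Koren [10] and in Assos *et al.* [4]. Revealing hidden vectors one at a time is a standard device in lower bounds [12, 20]. The main new construction is a monotone bifunction in which such a game has payoffs below the noise level, but produces deviations far above it. To match the upper bound, these deviations must be supplied by a set-valued map whose Lipschitz constant does not grow with the size of the game.

Section 2 contains an estimate for block averages, and Section 3 three lemmas on EP. The algorithm is given in Section 4 and the lower bound in Section 5. Section 6 treats the particular problems, and Section 7 has some final comments.

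### 1.1. NOTATIONS

We write $\|\cdot\|$ for the Euclidean norm and $B(x,\rho)$ for a closed Euclidean ball. For a closed convex set $D$, $P_D$ is the projection onto $D$ and $N_D(x)$ is the normal cone at $x$. Inequalities and minima of vectors are taken coordinatewise. The vector $V^{[t]}$ is obtained from $V$ by setting all coordinates of index greater than $t$ to zero.

## 2. BLOCK AVERAGES

Fix an integer $d\ge1$. For $0\le k\le d$, divide $\{1,\dots,2^d\}$ into $2^k$ consecutive *blocks of level $k$*, all of the same length. Given a sequence $u=(u_t)_{t=1}^{2^d}$ in $\mathbb R^n$, let $(A_ku)_t$ be its mean over the block of level $k$ containing $t$. Let $(A_k^-u)_t$ be its mean over the preceding block of that level, or $0$ if there is none. Put $\|u\|_{\rm rms}^2=2^{-d}\sum_t\|u_t\|^2$.

The next lemma is an instance of the usual almost orthogonality argument.

**Lemma 2.1.** *For every sequence $u$,*
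$$\Big\|\sum_{k=1}^d(A_k-A_k^-)u\Big\|_{\rm rms}\le40\,\|u\|_{\rm rms}.$$

*Proof.* Put $\Delta_k=A_k-A_k^-$, $H_0=A_0$ and $H_j=A_j-A_{j-1}$ for $1\le j\le d$. The $H_j$ are mutually orthogonal projections whose sum is the identity. Since $\Delta_k=A_k\Delta_kA_k$, we have $H_i\Delta_kH_j=0$ unless $k\ge\max(i,j)$.

Let $u$ be constant on the blocks of level $j\le k$. Then $\Delta_ku$ vanishes outside the first block of level $k$ in each block of level $j$. There it equals the difference of two consecutive block values of $u$, the value before the first block being $0$. Hence $\|\Delta_kH_j\|\le2\cdot2^{-(k-j)/2}$ in operator norm.

The adjoint of $\Delta_k$ is the same operator with time reversed, so it satisfies the same bound. Therefore
$$\Big\|H_i\sum_k\Delta_kH_j\Big\|\le\sum_{k\ge\max(i,j)}2\cdot2^{-(k-\min(i,j))/2}\le2(2+\sqrt2)\,2^{-|i-j|/2}.$$
The symmetric matrix of these bounds has row sums at most $2(2+\sqrt2)(3+2\sqrt2)<40$, so its norm is less than $40$. $\square$

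## 3. EQUILIBRIUM PROBLEM

In this section $f$ satisfies P1–P4. We first recall the basic estimate of the projected subgradient method. Let $u_1\in K$, $\|g_i\|\le1$ and $u_{i+1}=P_K(u_i-2g_i/\sqrt m)$. Expanding $\|u_{i+1}-y\|^2$ and summing gives

$$\frac1m\sum_{i=1}^mg_i^T(u_i-y)\le\frac2{\sqrt m}\qquad\forall y\in K.\tag{3}$$

The next two lemmas are standard consequences.

**Lemma 3.1.** *Let $0<\delta\le1$. With $\lceil4/\delta^2\rceil$ calls to a $\delta$-oracle one finds $z\in K$ such that*
$$f(y,z)\le3\delta\qquad\forall y\in K.\tag{4}$$
*This point is a $5\sqrt\delta$-solution.*

*Proof.* Use (3) with $m=\lceil4/\delta^2\rceil$, where $g_i$ is the gradient of the answer at $(u_i,u_i)$. By P1, P4 and (2),
$$f(y,u_i)\le-f(u_i,y)\le g_i^T(u_i-y)+2\delta.$$
By P2, the mean $z$ of the $u_i$ satisfies (4).

For $y\in K$ and $w=z+\sqrt\delta(y-z)$, we have $0=f(w,w)\le\sqrt\delta f(w,y)+3\delta$. Then P3 gives $f(z,y)\ge-5\sqrt\delta$. $\square$

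**Lemma 3.2.** *Given $x\in K$ and $\gamma>0$, with $\lceil4/\gamma^2\rceil$ calls to a $\delta$-oracle one finds $\bar y\in K$ and $v\in\mathbb R$ such that*
$$f(x,\bar y)-\delta\le v\le\min_{y\in K}f(x,y)+\delta+\gamma.$$

*Proof.* Use (3) with $m=\lceil4/\gamma^2\rceil$ and $g_i=\nabla\ell_i$, where $\ell_i$ is the answer at $(x,u_i)$. Let $\bar y$ be the mean of the $u_i$ and $v$ the mean of the $\ell_i(u_i)$. The first inequality follows from P2 and (2). The second follows by averaging
$$\ell_i(u_i)\le f(x,y)+\delta+g_i^T(u_i-y).\qquad\square$$

The third lemma is what allows us to go below $\sqrt\delta$.

**Lemma 3.3.** *Let $F:K\times K\to\mathbb R$ satisfy P1, P2 and P4. Let $m_1,\dots,m_d$ be a $K$-valued martingale on a finite probability space. Then*
$$\mathbb E\,F\Big(\frac{m_1+\dots+m_d}d,\ m_d\Big)\ge0.$$

*Proof.* Put $c_k=(m_1+\dots+m_k)/k$ and $w_k=c_k+(m_k-c_k)/(k+1)$. We show by induction that $\mathbb EF(c_k,w_k)\ge0$. For $k=1$ this holds because $w_1=c_1$.

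For $k\ge2$ we have $2kc_k=(k+1)w_k+(k-1)c_{k-1}$. So P1, P2 and P4 give
$$(k+1)F(c_k,w_k)\ge-(k-1)F(c_k,c_{k-1})\ge(k-1)F(c_{k-1},c_k).$$
The conditional expectation of $c_k$ given $m_1,\dots,m_{k-1}$ is $w_{k-1}$. By Jensen's inequality, $\mathbb EF(c_{k-1},c_k)\ge\mathbb EF(c_{k-1},w_{k-1})\ge0$, which completes the induction.

Finally, $F(c_d,m_d)\ge(d+1)F(c_d,w_d)$ by P1 and P2. $\square$

## 4. ALGORITHM

The algorithm works under the following assumptions:

- **A1.** $f$ satisfies P1–P4;
- **A2.** a $\delta$-oracle for $f$ is available, with $0<\delta\le\epsilon/3$ and $\epsilon\le1$.

It first finds a point $z$ that approximately satisfies the inequalities defining $S$. Then it searches a small homothetic copy of $K$ around $z$.

**Algorithm**

**Step 1:** (Initialization)
Find $z$ as in Lemma 3.1. Set
$$\theta:=\frac{27\delta}{27\delta+\epsilon},\qquad d:=\Big\lceil\frac{720\,\theta}\epsilon\Big\rceil,\qquad t:=1.$$

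**Step 2:** (Computation of the test point)
For $k=1,\dots,d$, let $m_k^-(t)$ be the mean of the points $y_s$ over the block of level $k$ that precedes the one containing $t$. If there is no such block, let $m_k^-(t):=z$. Set
$$x_t:=(1-\theta)z+\frac\theta d\sum_{k=1}^dm_k^-(t).$$

**Step 3:** (Generation of a deviation)
Apply Lemma 3.2 at $x_t$ with $\gamma=\epsilon/9$, obtaining $y_t$ and $v_t$.

**Step 4:** (Stopping criterion)
If $t<2^d$, set $t:=t+1$ and go to Step 2. Otherwise return a point $x_s$ for which $v_s$ is largest.

**End**

The point $x_t$ belongs to $K$ and depends only on $z,y_1,\dots,y_{t-1}$. So the algorithm is well defined.

**Theorem 4.1.** *Under A1 and A2 the algorithm returns an $\epsilon$-solution. Consequently, an $\epsilon$-solution can be found deterministically with at most*
$$C\big(\epsilon^{-4}+\epsilon^{-2}\,2^{C\delta/\epsilon^2}\big)$$
*calls, where $C$ is an absolute constant.*

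*Proof.* Let $t$ be uniformly distributed on $\{1,\dots,2^d\}$. Then $m_k=(A_ky)_t$ is a martingale with $m_d=y_t$. Define
$$x_t^\circ=(1-\theta)z+\frac\theta d\sum_{k=1}^d(A_ky)_t.$$

Apply Lemma 3.3 to $F(a,a')=f((1-\theta)z+\theta a,\,(1-\theta)z+\theta a')$. Using P2 and (4), we get
$$0\le\mathbb Ef\big(x_t^\circ,(1-\theta)z+\theta y_t\big)\le3\delta(1-\theta)+\theta\,\mathbb Ef(x_t^\circ,y_t).$$
By the choice of $\theta$, this says that $\mathbb Ef(x_t^\circ,y_t)\ge-\epsilon/9$.

Next apply Lemma 2.1 to $u_t=y_t-z$, whose terms have norm at most $2$. It gives
$$\mathbb E\|x_t-x_t^\circ\|\le\frac{80\,\theta}d\le\frac\epsilon9.$$
Hence $\mathbb Ef(x_t,y_t)\ge-2\epsilon/9$ by P3. By Lemma 3.2, the returned point satisfies $v_s\ge-2\epsilon/9-\delta$, and therefore
$$\min_{y\in K}f(x_s,y)\ge v_s-\delta-\epsilon/9\ge-\epsilon/3-2\delta\ge-\epsilon.$$

The number of calls is $O(\delta^{-2}+2^d\epsilon^{-2})$, with $d\le1+19440\,\delta/\epsilon^2$. A $\delta$-oracle is also a $\delta'$-oracle for every $\delta'\ge\delta$. Running the algorithm with $\max\{\delta,10^{-5}\epsilon^2\}$ in place of $\delta$ gives the stated bound. $\square$

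## 5. LOWER BOUND

We now show that the order of the exponent in Theorem 4.1 cannot be improved. We describe a game on a tree, build two close bifunctions from it, and prove that one of them reveals the tree only one node at a time. The construction has two parameters, an integer $d\ge1$ and a real number $\tau\ge1$. We put $r=\sqrt{d+1}$.

### 5.1. A GAME ON A TREE

Let $\mathcal T_0$ be a single node. Let $\mathcal T_{j+1}$ consist of a root with three ordered subtrees $\mathcal T_j,\mathcal T_j,\mathcal T_0$. The tree $\mathcal T_d$ has depth $d$ and $N=3\cdot2^d-2$ nodes.

Number the nodes $1,\dots,N$ in depth-first order, each node before its descendants. The subtree of a node $v$ is then an interval $I_v=\{v,\dots,l(v)\}$. Here $l(v)=v$ if $v$ is a leaf, and $l(v)$ is the third child of $v$ otherwise. In particular, $l$ takes each value at most twice.

The *flow* of a probability vector $\pi$ on the nodes is the vector $p\in\mathbb R^N$ with $p_v=\pi(I_v)$. It determines $\pi$ through
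$$\pi_v=p_v-\sum_{w\text{ child of }v}p_w.\tag{5}$$
The set $\mathcal F$ of all flows is the polytope on which $p_1=1$ and the right-hand sides of (5) are nonnegative. Every node lies in at most $d+1$ subtrees, so
$$\|p\|^2\le\sum_vp_v\le r^2\qquad\forall p\in\mathcal F.\tag{6}$$

For $p,q\in\mathcal F$, draw independent nodes $s$ and $t$ from the corresponding distributions, and define
$$b(p,q)=\Pr(s>t)-\Pr(s<t).$$
This function is affine in each argument, $b(p,q)=-b(q,p)$, and $|b|\le1$. Let $\sigma p$ be the flow of the distribution of $\min(s+1,N)$, and set
$$Q(p)=\{q\in\mathcal F:q\le2\sigma p\}.$$
This set is compact and convex, and it contains $\sigma p$.

**Lemma 5.1.** *Let $p,p',q\in\mathcal F$.*

a) *$|b(p,q)-b(p',q)|\le3r\|p-p'\|$.*

b) *If $q\in Q(p)$, there is $q'\in Q(p')$ with $\|q-q'\|\le16\|p-p'\|$.*

c) *If $p_N=0$, there is $q\in Q(p)$ with $b(p,q)\le-1/3$.*

d) *For $t\ge1$ we have $p^{[t]}\in\mathcal F$. If $V\in\mathbb R^N$ is supported on $\{1,\dots,t\}$, then so is $P_{\mathcal F}(V)$, and all elements of $Q(P_{\mathcal F}(V))$ vanish at indices greater than $t+1$.*

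*Proof.* a) The set $\{t,\dots,N\}$ is the disjoint union of $I_t$ and of the subtrees of the later siblings of $t$ and of its ancestors. So, for fixed $t$, each of $\Pr(s\ge t)$ and $\Pr(s>t)$ is a sum of at most $2d+1$ coordinates of $p$. Now use
$$\Pr(s>t)-\Pr(s<t)=\Pr(s>t)+\Pr(s\ge t)-1$$
and $2\sqrt{2d+1}\le3r$, and average over $t$.

b) By (5), $\|\pi-\pi'\|\le(1+\sqrt3)\|p-p'\|$. With the convention $\pi_0=0$,
$$(\sigma p)_v=p_v+\pi_{v-1}-\pi_{l(v)}\mathbf 1_{\{l(v)<N\}}.$$
Hence
$$\|\sigma p-\sigma p'\|\le\|p-p'\|+(1+\sqrt2)\|\pi-\pi'\|\le8\|p-p'\|.$$

Take $q'=\min(q,2\sigma p')$. In both $q$ and $2\sigma p'$, each coordinate is at least the sum of the coordinates of its children. The minimum inherits this property, and $q'_1=1$. So $q'\in Q(p')$. Moreover, $0\le q_v-q'_v\le2|(\sigma p-\sigma p')_v|$ for every $v$.

c) Let $s,s_1,s_2$ be independent with distribution $\pi$. Let $q$ be the flow of the distribution of $\max(s_1,s_2)+1$, which is a node because $\pi_N=0$. Since $\Pr(\max(s_1,s_2)=j)\le2\pi_j$, we have $q\in Q(p)$. By symmetry, $\Pr(s>\max(s_1,s_2))\le1/3$. Hence $b(p,q)\le1/3-2/3$.

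d) Children have larger indices than their parents, so truncation preserves the constraints defining $\mathcal F$. If $V=V^{[t]}$, then $\|V-p^{[t]}\|\le\|V-p\|$, and the assertion on $P_{\mathcal F}(V)$ follows from uniqueness of the projection. Finally, if $p=p^{[t]}$, then $\sigma p$ vanishes at indices greater than $t+1$. $\square$

### 5.2. TWO CLOSE BIFUNCTIONS

Set
$$R=8r\tau,\qquad\eta=\frac1{(18r^2)^2},\qquad k=2\Big\lceil\frac{4R^2}{\eta^2}\Big\rceil,\qquad\omega=\frac1{3r\sqrt k},\qquad\mu=\frac1{k\tau}.$$
Since $\sqrt k\ge7000\,r^5\tau$, these numbers satisfy
$$k\mu\le1,\qquad36r^3\sqrt k\,\mu\le1,\qquad\mu R<\eta,\qquad(1+\tau)\mu R<\omega.\tag{7}$$
Until the proof of Theorem 5.5 we work on the ball $K_R=B(0,R)\subset\mathbb R^n$.

For $V\in\mathbb R^N$, let $\|V\|_{(k)}$ be the largest Euclidean norm of a subvector with at most $k$ coordinates. This is a norm. It is nondecreasing in each $|V_v|$, and it is bounded by both $\|V\|$ and $\sqrt k\max_v|V_v|$. Let $s_a$ denote soft thresholding at level $a$:
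$$(s_aV)_v=\operatorname{sign}(V_v)\max(|V_v|-a,0).$$

For $X,Y\in\mathbb R^N$ define
$$h(X,Y)=\max_{p\in\mathcal F}\min_{q\in\mathcal F}\big\{b(p,q)-3r\|X-p\|_{(k)}+3r\|Y-q\|_{(k)}\big\},$$
$$\tilde h(X,Y)=3r\big(\psi(Y)-\psi(X)\big),\qquad\text{where }\ \psi(V)=\min_{q\in\mathcal F}\|s_\omega(V-q)\|_{(k)}.$$

Both functions are convex in $Y$, and both are $3r$-Lipschitz in each argument for $\|\cdot\|_{(k)}$. The expression defining $h$ is concave in $p$ and convex in $q$. So the minimax theorem gives $h(X,Y)=-h(Y,X)$, and in particular $h(X,X)=0$.

The distance from $V$ to $\mathcal F$ in the norm $\|\cdot\|_{(k)}$ lies between $\psi(V)$ and $\psi(V)+\sqrt k\,\omega$. Since $|b|\le1$, it follows that
$$|h-\tilde h|\le1+3r\sqrt k\,\omega=2.\tag{8}$$

Let $E$ be an $n\times N$ matrix whose columns $e_1,\dots,e_N$ are unit vectors with
$$|e_v^Te_w|\le\mu\qquad\text{for }v\ne w.\tag{9}$$
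For $x,y\in\mathbb R^n$ write $X=E^Tx$, $Y=E^Ty$ and
$$\xi(x)=P_{\mathcal F}(s_\eta X).$$
The central definition is
$$\varphi(x,y)=\min_{\substack{0\le\lambda\le\tau\\ q\in Q(\xi(x))}}\Big\{h\big(X,\,Y-\lambda(q-X)\big)+\lambda\Big(b(\xi(x),q)+\frac16\Big)\Big\}.\tag{10}$$
It prolongs, by a factor of up to $\tau$, the deviations from $X$ toward $Q(\xi(x))$.

Let $\tilde\varphi$ be given by (10) with $\tilde h$ in place of $h$. Finally, with $W(x)=7(x-P_{B(0,2r)}(x))$, set
$$f(x,y)=\varphi(x,y)+W(x)^T(y-x),$$
$$\tilde f(x,y)=\tilde\varphi(x,y)-\tilde\varphi(x,x)+W(x)^T(y-x).$$

**Lemma 5.2.** *Assume (9). Then $\|E^Tu\|_{(k)}\le2\|u\|$ for all $u\in\mathbb R^n$, the map $\xi$ is 2-Lipschitz on $K_R$, and*
$$h(X,q)\le b(\xi(x),q)+\frac16\qquad\forall x\in K_R,\ q\in\mathcal F.\tag{11}$$

*Proof.* The Gram matrix of at most $k$ columns of $E$ has norm at most $1+k\mu\le2$. This gives the first assertion.

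A vector $V$ with $\|V\|_{(k)}\le2R$ has fewer than $k/2$ coordinates exceeding $\eta$ in absolute value, because $k\eta^2/2\ge4R^2$. For two such vectors, $s_\eta V-s_\eta V'$ has at most $k$ nonzero coordinates. Hence
$$\|s_\eta V-s_\eta V'\|\le\|V-V'\|_{(k)}.\tag{12}$$
Since $P_{\mathcal F}$ is nonexpansive, $\xi$ is 2-Lipschitz on $K_R$.

For $p\in\mathcal F$, (6) gives $\|s_\eta p-p\|^2\le\eta\sum_vp_v\le\eta r^2$. Applying (12) to $X$ and $p$, we obtain
$$\|\xi(x)-p\|\le\|s_\eta X-p\|\le\|X-p\|_{(k)}+\frac1{18r}.$$
By Lemma 5.1 a),
$$b(p,q)-3r\|X-p\|_{(k)}\le b(\xi(x),q)+\frac16.$$
The maximum over $p$ of the left-hand side is at least $h(X,q)$, which proves (11). $\square$

**Lemma 5.3.** *Assume (9). On $K_R\times K_R$ the following statements hold.*

a) *Both $f$ and $\tilde f$ satisfy P1 and P2, and $f$ satisfies P4.*

b) *$|f-\tilde f|\le4$.*

c) *Both $f$ and $\tilde f$ are $600r\tau$-Lipschitz in each argument.*

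d) *If $|e_N^Tx|\le\eta$, then $\min_{y\in K_R}f(x,y)\le-\tau/12$.*

*Proof.* a) For fixed $x$, the pairs $(\lambda,\lambda q)$ allowed in (10) form a compact convex set. The minimized expression is jointly convex in $(y,\lambda,\lambda q)$. This gives P2 for both functions, and $\tilde f$ satisfies P1 by definition.

Taking $\lambda=0$ shows that $\varphi(x,y)\le h(X,Y)$. So $\varphi$ is monotone and $\varphi(x,x)\le0$. Since $W$ is a monotone operator, $f$ satisfies P4.

Finally, convexity and $h(X,X)=0$ give
$$h(X,X-\lambda(q-X))+\lambda h(X,q)\ge0.$$
Together with (11), this shows that $\varphi(x,x)\ge0$.

b) By (8), $|\varphi-\tilde\varphi|\le2$. In particular, $|\tilde\varphi(x,x)|\le2$.

c) Let $\Delta=\|x-x'\|$, and let $(\lambda,q)$ be optimal in (10) at $(x,y)$. Lemmas 5.1 b) and 5.2 give $q'\in Q(\xi(x'))$ with $\|q-q'\|\le32\Delta$. Use $(\lambda,q')$ at $(x',y)$.

The first term of (10) changes by at most $3r(2+34\tau)\Delta$. The second changes by at most $3r\cdot34\tau\Delta$, by Lemma 5.1 a) and the antisymmetry of $b$. So $\varphi$ is $210r\tau$-Lipschitz in $x$. It is also $6r$-Lipschitz in $y$. The same bounds hold for $\tilde\varphi$, so $x\mapsto\tilde\varphi(x,x)$ is $216r\tau$-Lipschitz.

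The term $W(x)^T(y-x)$ is Lipschitz with constant $21R=168r\tau$ in $x$, and with constant $7R$ in $y$. Adding these constants proves c).

d) Suppose first that $\|x\|\ge3r$, and take $y=-Rx/\|x\|$. Then
$$W(x)^T(y-x)\le-7r\|y-x\|,\qquad\varphi(x,y)\le6r\|y-x\|.$$
Hence $f(x,y)\le-rR\le-\tau/12$.

Now suppose that $\|x\|\le3r$. Since $(s_\eta X)_N=0$, Lemma 5.1 d) gives $\xi(x)_N=0$. By Lemma 5.1 c), there is $q\in Q(\xi(x))$ with $b(\xi(x),q)\le-1/3$. By (6), (7) and (9),
$$\|Eq\|^2\le r^2+\mu r^4\le4r^2,\qquad\|E^TEq-q\|_{(k)}\le\sqrt k\,\mu r^2\le\frac1{36r}.$$

Take $y=x+\tau(Eq-x)$. Then $\|y\|\le3r+5r\tau\le R$. Also $W(x)^T(y-x)\le0$, because $Eq\in B(0,2r)$. Since
$$Y-\tau(q-X)=X+\tau(E^TEq-q),$$
the pair $(\tau,q)$ in (10) gives
$$f(x,y)\le\frac{3r\tau}{36r}+\tau\Big(-\frac13+\frac16\Big)=-\frac\tau{12}.\qquad\square$$

### 5.3. WHAT THE ORACLE REVEALS

The formula for $\tilde f$ makes sense for every matrix $E$, and it is convex in $y\in\mathbb R^n$. Let $\tilde f_t$ be the function obtained by replacing $e_{t+1},\dots,e_N$ by zero.

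**Lemma 5.4.** *Let $2\le t\le N$. If $|e_v^Tx|\le\mu R$ and $|e_v^Ty|\le\mu R$ for all $v\ge t$, then $\tilde f=\tilde f_t$ in a neighborhood of $(x,y)$.*

*Proof.* By (7), throughout some neighborhood of $(x,y)$ we have, for all $v\ge t$,
$$|X_v|<\eta,\qquad(1+\tau)\max(|X_v|,|Y_v|)<\omega.$$
There $\xi(x)$ is the same for both functions. By Lemma 5.1 d), every $q\in Q(\xi(x))$ vanishes at indices greater than $t$.

The function $\psi$ is evaluated only at the vectors $X$, $Y-\lambda(q-X)$ and $X-\lambda(q-X)$. Each such vector $V$ has $|V_v|\le\omega$ for $v>t$, and passing from $\tilde f$ to $\tilde f_t$ replaces it by $V^{[t]}$. It remains to show that $\psi(V)=\psi(V^{[t]})$.

For every $p\in\mathcal F$,
$$\|s_\omega(V-p)\|_{(k)}\ge\|s_\omega(V^{[t]}-p^{[t]})\|_{(k)}=\|s_\omega(V-p^{[t]})\|_{(k)}.$$
Since $p^{[t]}\in\mathcal F$, we get $\psi(V)=\min_{p\in\mathcal F}\|s_\omega(V^{[t]}-p^{[t]})\|_{(k)}$. The same formula holds for $\psi(V^{[t]})$. $\square$

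In the next theorem, a call at $(x,y)$ returns $\tilde f(x,y)$ and the whole subdifferential of $\tilde f(x,\cdot)$ at $y$. This information contains a valid answer of a $\delta$-oracle for $f$.

**Theorem 5.5.** *There are absolute constants $c,C>0$ with the following property. Let $\epsilon>0$, $C\epsilon^2\le\delta\le\epsilon$ and $n\ge C\epsilon^{-11}$, and let $K$ be the unit ball of $\mathbb R^n$. For every randomized algorithm making at most $2^{c\delta/\epsilon^2}$ calls, there are $f$ satisfying P1–P4 and $\tilde f$ satisfying P1–P3, with $|f-\tilde f|\le\delta$, such that the algorithm run on $\tilde f$ returns an $\epsilon$-solution for $f$ with probability at most $1/10$.*

*Proof.* Choose
$$r^2=d+1=\Big\lfloor\frac\delta{3\cdot10^6\,\epsilon^2}\Big\rfloor,\qquad\tau=\frac1{60000\,r^2\epsilon}.$$
For $C$ large enough, $d\ge1$ and $d\ge c\delta/\epsilon^2$ with $c=1/(6\cdot10^6)$. Also $\tau\ge50\epsilon/\delta\ge1$.

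Rescale $K_R$ to the unit ball, and divide both bifunctions by $600r\tau R=4800r^2\tau^2$. When (9) holds, Lemma 5.3 shows that the rescaled functions have the required properties among P1–P4, and that they differ by at most
$$\frac4{4800r^2\tau^2}=3\cdot10^6r^2\epsilon^2\le\delta.$$
Moreover, a point $x\in K_R$ with $|e_N^Tx|\le\eta$ does not rescale to an $\epsilon$-solution, because
$$\frac{\tau/12}{4800r^2\tau^2}=\frac{60000}{57600}\,\epsilon>\epsilon.$$
We continue in the variables of $K_R$.

Draw $e_1,\dots,e_N$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. For fixed $u\in\mathbb R^n$, Hoeffding's inequality gives
$$\Pr\big(|e_v^Tu|>\mu\|u\|\big)\le2e^{-n\mu^2/2}.\tag{13}$$

Fix the random choices of the algorithm. Consider an auxiliary run in which the $j$th call is answered from $\tilde f_{j+1}$. In this run the $j$th query $(x^j,y^j)$ depends only on $e_1,\dots,e_j$. There are at most $2^d\le N-2$ calls, so the output $\hat x$ is independent of $e_N$.

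Consider the event that

- (9) holds;
- $|e_v^Tx^j|\le\mu R$ and $|e_v^Ty^j|\le\mu R$ for all $j$ and all $v>j$;
- $|e_N^T\hat x|\le\mu R$.

These are at most $3N^2$ conditions. By (13) and independence, the event has probability at least $1-6N^2e^{-n\mu^2/2}$. We have
$$\mu^{-1}=O(r^{10}\tau^3)=O(\epsilon^{-5}),\qquad\ln N=O(\epsilon^{-1}).$$
So the probability is at least $9/10$ when $n\ge C\epsilon^{-11}$.

On this event, Lemma 5.4 and induction on $j$ show that the run on $\tilde f$ coincides with the auxiliary run. Its output is therefore not an $\epsilon$-solution. Averaging over the random choices of the algorithm, we obtain a fixed matrix $E$ satisfying (9) for which the algorithm fails with probability at least $9/10$. $\square$

Let $\mathcal N(n,\epsilon,\delta)$ be the least number of calls with which a randomized algorithm finds an $\epsilon$-solution on the unit ball of $\mathbb R^n$ with probability at least $1/2$, for every $f$ satisfying P1–P4 and every $\delta$-oracle.

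**Corollary 5.6.** *The following statements hold for sufficiently small $\epsilon$.*

(1) *If $\epsilon^2\ln(1/\epsilon)\le\delta\le\epsilon/3$ and $n\ge C\epsilon^{-11}$, then $\ln\mathcal N(n,\epsilon,\delta)=\Theta(\delta/\epsilon^2)$.*

(2) *Let $0<\delta(\epsilon)\le\epsilon/3$. Then $\mathcal N(n,\epsilon,\delta(\epsilon))$ is bounded by a polynomial in $n$ and $1/\epsilon$ if and only if $\delta(\epsilon)=O(\epsilon^2\ln(1/\epsilon))$.*

*Proof.* Combine Theorems 4.1 and 5.5. For the necessity in (2), take $n=\lceil C\epsilon^{-11}\rceil$. $\square$

## 6. PARTICULAR PROBLEMS

We now show that the standard particular cases of EP tolerate much larger errors.

Consider first a game with a finite set $I$ of players, losses $f_i$ and $K=\prod_{i\in I}K_i$. Let $x(y_i)$ be the profile $x$ with its $i$th strategy replaced by $y_i$. The associated bifunction is
$$f(x,y)=\sum_{i\in I}\big(f_i(x(y_i))-f_i(x)\big).$$
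Convex minimization is the case of one player. The following observation is elementary.

**Lemma 6.1.** *If this bifunction satisfies P1–P4, then no player can gain more than $3\delta$ by deviating from the point $z$ of Lemma 3.1. In particular, $z$ is a $3|I|\delta$-solution.*

*Proof.* By (4), $f_i(z)-f_i(z(y_i))=f(z(y_i),z)\le3\delta$. $\square$

For variational inequalities, where $f(x,y)=T(x)^T(y-x)$, another algorithm is needed. We assume:

- **B1.** $T:K\to\mathbb R^n$ is 1-Lipschitz;
- **B2.** every nonempty compact convex $D\subset K$ contains a point $x^*$ with $T(y)^T(x^*-y)\le0$ for all $y\in D$;
- **B3.** given $x\in K$, an oracle returns a vector within distance $\delta$ of $T(x)$, where $0<\delta\le1$.

Assumption B2 holds if $T$ is pseudomonotone, that is, if $T(x)^T(y-x)\ge0$ implies $T(y)^T(y-x)\ge0$. Indeed, any solution of the variational inequality on $D$ then serves as $x^*$. After scaling, this includes fixed point problems for Lipschitz maps $\Phi:K\to K$ such that $x\mapsto x-\Phi(x)$ is pseudomonotone.

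On the unit ball, the gradient returned by a $\delta$-oracle at $(x,0)$ is within $2\delta$ of $T(x)$. So the oracle (2) provides B3 there, with $2\delta$ in place of $\delta$.

For monotone operators, noise is commonly handled by recursive regularization [1, 6]. Regularization need not preserve B2, so we restrict the problem to smaller and smaller balls instead. Taking cuts at an auxiliary point is an idea shared with combined relaxation [11] and with [2].

**Theorem 6.2.** *Assume B1–B3. Let $J\ge1$ be an integer and $M=(2/\delta)^{1/J}$. Then a $20M\sqrt J\,\delta$-solution can be found deterministically with at most*
$$\big(\min\{5JM^2,\ 4n\ln(4M\sqrt J)\}\big)^J$$
*calls. In particular, as $\delta\to0$:*

(1) *an $O(\delta\ln(1/\delta))$-solution can be found with at most $\delta^{-4-o(1)}$ calls, in every dimension;*

(2) *for fixed $J$, an $O(\delta^{1-1/J})$-solution can be found with $O((n\ln(1/\delta))^J)$ calls.*

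*Proof.* Put $\rho_j=\delta M^j$ and $\beta=8M\delta$. For $j=0,\dots,J$ we construct a procedure of level $j$. Its input is a compact convex set $D\subset K$ and a point $x_0\in D$ with $D\subset B(x_0,\rho_j)$. Its output is a triple $(p,g,\nu)$ such that
$$p\in D,\qquad\|g-T(p)\|\le2\delta,\qquad\nu\in N_D(p),\qquad\|g+\nu\|^2\le j\beta^2.\tag{14}$$

At level $0$, let $g$ be the oracle's answer at $x_0$, let $p$ minimize $g^Ty$ over $D$, and let $\nu=-g$. Then (14) follows from B1 and B3.

Let $j\ge1$, write $\rho=\rho_{j-1}$, and let $x^*\in D$ be as in B2. Given a test point $x\in D$, call the procedure of level $j-1$ on $D\cap B(x,\rho)$ and $x$. Let $(p,g,\nu')$ be its output.

Since $x$ belongs to $D$ and to the interior of the ball, the normal cone of the intersection is the sum of the two normal cones. So we can write
$$\nu'=\nu+\lambda u,\qquad\nu\in N_D(p),\quad u=(p-x)/\rho,\quad\lambda\ge0,$$
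where $\|u\|=1$ if $\lambda>0$. Put $G=g+\nu$ and $s=-G^Tu$. From $\|g+\nu'\|^2=\|G\|^2-2\lambda s+\lambda^2$ we obtain
$$\|G\|^2\le(j-1)\beta^2+\max(s,0)^2.\tag{15}$$

If $s\le\beta$, return $(p,g,\nu)$, which satisfies (14). Otherwise (15) gives $\|G\|\le s\sqrt j$. Moreover, $(T(p)+\nu)^T(p-x^*)\ge0$ and $\|p-x^*\|\le2M\rho$, so
$$G^T(x-x^*)=\rho s+G^T(p-x^*)\ge\rho(s-4M\delta)\ge\rho s/2.$$
Thus $G\ne0$, and
$$\frac{G^T(x-x^*)}{\|G\|}\ge a:=\frac\rho{2\sqrt j}.\tag{16}$$

There are two ways to choose the test points.

In the first, start at $x_0$ and replace $x$ by $P_D(x-aG/\|G\|)$ after each unsuccessful test. By (16), $\|x-x^*\|^2$ decreases by at least $a^2$ each time. So there are at most $4jM^2+1\le5JM^2$ tests.

In the second, keep a localization set, initially $D$, and test its center of gravity $x$. After an unsuccessful test, intersect the set with $\{y:G^T(y-x)\le0\}$. By Grünbaum's theorem [9], a cut through the center of gravity of a convex body leaves at most a fraction $1-1/e$ of its volume, here measured in the affine hull of $D$. By (16), the localization set always contains
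$$x^*+\frac1{4M\sqrt j}(D-x^*).$$
So there are at most $4n\ln(4M\sqrt J)$ tests.

Since $\rho_J=2$, the procedure of level $J$ applies to $D=K$, and it makes at most the stated number of calls. By (14), its output satisfies
$$T(p)^T(y-p)\ge(g+\nu)^T(y-p)-4\delta\ge-2\sqrt J\,\beta-4\delta\ge-20M\sqrt J\,\delta$$
for all $y\in K$.

Statement (2) is immediate. For (1), put $\Lambda=\ln(2/\delta)$ and $J=\lceil2\Lambda/\ln\Lambda\rceil$. Then $M\le\sqrt\Lambda$, so $M\sqrt J=O(\Lambda)$ and $(5JM^2)^J\le e^{(4+o(1))\Lambda}$. $\square$

## 7. FINAL COMMENTS

For monotone Lipschitz equilibrium problems, the accuracy $\sqrt\delta$ obtained by approximating the set $S$ is nearly the best possible at polynomial cost. In high dimension, polynomially many calls improve it by a factor of order $\sqrt{\ln(1/\delta)}$, and by no more. This limitation belongs to the general format, since the particular problems of Section 6 can be solved almost to the noise level.

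Two questions remain open. The first is the complexity in dimensions below the bound $C\epsilon^{-11}$ of Theorem 5.5, which we have not tried to optimize. The second is whether Theorem 4.1 extends to pseudomonotone bifunctions. The lower bound applies to them, but the proofs of Lemmas 3.1 and 3.3 use monotonicity.
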